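\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Reg}{\mathcal R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqq}{\coloneqq}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Proj}{Proj}

\title{The Randomness Complexity of\\ Random Order Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

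\begin{document}
\maketitle

\begin{abstract}
Consider online optimization of $T$ smooth, possibly non-convex losses whose average is strongly convex with condition number $\kappa$. Regret is linear if the losses arrive in adversarial order, and logarithmic in every dimension if they arrive in uniformly random order. We determine how much randomness the order needs. For a broad range of $\varepsilon$, the entropy necessary and sufficient for regret $\varepsilon T$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ bits, the same as the number of gradient queries needed to minimize a smooth strongly convex function. The lower bound is information-theoretic: it holds for every distribution over orders, against learners that observe entire loss functions and have unlimited computation. We also show that $O(\sqrt\kappa\log^2T)$ bits recover the optimal logarithmic regret, and that this amount is tight up to a factor of $\log T$. Finally, for convex averages we characterize the regret of every distribution over orders up to polynomial equivalence. Regret $T^{1-\Omega(1)}$ is possible if and only if a short prefix of the order can simulate polynomially many nearly i.i.d.\ samples.
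\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a learner repeatedly picks a point $w_t$ in a convex set $W\subseteq\R^d$ and pays the value at $w_t$ of a loss function that is revealed afterwards. Her regret compares the total payment with that of the best fixed point. If every loss is convex, gradient descent has a sublinear regret bound that depends on neither the dimension nor the order of the losses.

The order becomes decisive when only the \emph{average} loss is convex. \citet{garber} showed that an adversarial order can then force linear regret, even if the average is $\lambda$-strongly convex, and that a uniformly random order restores logarithmic regret. \citet{sherman} removed the dimension from the latter bound. For $G$-Lipschitz, $\beta$-smooth losses they obtained the optimal rate $O((G^2/\lambda)\log T)$, up to additive terms, by a reservoir procedure that turns the shuffled sequence into an i.i.d.\ one.

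These results describe two extremes, with zero and $\Theta(T\log T)$ bits of randomness. Many orders lie in between: those generated from a short seed, those obtained by shuffling shards of a dataset, and those that are only $k$-wise independent. The reservoir procedure relies on each new loss being uniform among the remaining ones, which fails in all these cases. This leaves two basic questions about the model. \emph{How much randomness does the order need? And which property of an order makes learning possible?}

It is tempting to answer that pairwise independence should be enough. It costs $O(\log T)$ bits, and at each fixed point it gives prefix averages of the losses and gradients exactly the mean and variance they have under a uniform shuffle. We show that this answer is wrong for every algorithm. Randomness is used up as optimization proceeds, at a constant number of bits per accelerated gradient step.

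\subsection{Our results}

An order is drawn from a known distribution $\D$. The adversary chooses the losses knowing $\D$, but not the draw, and may use any dimension. Let $\kappa=\beta/\lambda$. Except where they appear explicitly, $G$, $\beta$ and the diameter of $W$ are normalized to one.

\begin{theorem*}[informal]
The least entropy of an order that permits regret $\varepsilon T$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$, for all $\kappa\ge\kappa_0$ and $T^{-c}\le\varepsilon\le\kappa^{-C}$, where $\kappa_0,c,C$ are absolute constants.
\end{theorem*}

The main part is the lower bound (\cref{thm:lower}). Under \emph{every} order of entropy $H$, every learner suffers regret at least $c\kappa^{-5}e^{-CH/\sqrt\kappa}\,T-1$ on some instance. The exponent is the one in the first-order oracle lower bound of \citet{nemirovski}, with bits in place of queries. Here, however, there is no oracle restriction. The learner sees each loss in full, stores all of them, and may even be told the order in advance. Moreover, all the hard losses have a common minimizer.

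Slightly more randomness recovers the rate of the uniform shuffle (\cref{thm:fresh}).

\begin{theorem*}[informal]
There is an order of entropy $O(\sqrt\kappa\log^2T)$ under which an algorithm with memory linear in $d$ has expected regret $O\big((G^2/\lambda)(\log T+\kappa^{3/2})\big)$.
\end{theorem*}

If the average is merely convex, an order of entropy $H$ forces regret $\Omega(T/(H+1)^8)$ (\cref{cor:convex}). Any polynomial improvement on linear regret therefore takes $T^{\Omega(1)}$ random bits. For example, when $T$ is prime, a random affine permutation modulo $T$ is pairwise independent, yet it forces regret $\Omega(T/\log^8T)$. The uniform order permits $\widetilde O(\sqrt T)$.

Entropy alone is of course not sufficient. Our last result identifies the property that is (\cref{thm:char}).

\begin{theorem*}[informal]
For convex averages, an order permits regret $T^{1-\Omega(1)}$ if and only if its first $T^{1-\Omega(1)}$ arrivals can generate $T^{\Omega(1)}$ samples, each within expected total variation $T^{-\Omega(1)}$ of uniform given the previous ones.
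\end{theorem*}

Thus the strategy of \citet{sherman}, simulating i.i.d.\ samples and running SGD on them, is universal at the level of polynomial rates. Whenever any learner can exploit an order, a learner of this form can.

The lower bounds concern dimension-free guarantees, and our instances have very large dimension. Some growth is unavoidable, since exponential weights on a net has regret $\widetilde O(\sqrt{dT})$ in any order. We do not determine the smallest hard dimension, the best exponents in the convex case, or whether logarithmic regret needs the second factor of $\log T$ in the entropy.

\subsection{Overview of techniques}

An order of entropy $H$ has $M=2^{O(H)}$ likely prefixes. To each of them we attach a secret, which the losses outside that prefix know in full. We encode all the secrets in one unit vector $v_0$. A learner who has seen a given prefix may be missing only one secret, and then she knows $v_0$ to accuracy $M^{-1/2}$. This is far too little uncertainty to be useful by itself.

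We amplify it by repeated tensor squaring, $v_{k+1}=v_k\otimes v_k$. After $N=O(\log M)$ steps, changing any one secret moves $v_N$ by a constant. We then place a one-sided version of Nesterov's chain along $v_0,\dots,v_N$. Its minimizer has a component of size $e^{-O(N/\sqrt\kappa)}$ along $v_N$, which accounts for the exponent in our bound.

The difficulty is that the learner reads the entire loss. The usual chain is written in terms of the coordinates $\ip{w_k}{v_k}$, and would disclose $v_N$ immediately. We use instead a single \emph{public} non-convex function, built from the forms $\ip{w_{k+1}}{w_k\otimes w_k}$. It restricts to a convex chain on the cone spanned by $v_0,\dots,v_N$ for all values of the secrets simultaneously. Each loss composes this function with a projection expressing what that loss knows. The projections are close on average to the projection onto the true span, and this makes the average loss strongly convex.

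The upper bounds run accelerated gradient descent on pairwise independent batches. A batch that costs $O(r)$ bits estimates the gradient at a fixed point to accuracy $e^{-\Omega(r)}$. Reusing it makes the iterates depend on it, but the resulting error grows by only a constant factor per step. One batch therefore supports $r$ steps, which matches the lower bound.

For the characterization, we try to generate uniform samples from a prefix greedily. If this fails, max-flow min-cut duality produces a small family of sets that are likely to contain the prefix, and such a family is all that our lower bound needs.

\subsection{Related work}

The closest works are those of \citet{garber} and \citet{sherman}, whose assumptions on the losses we adopt. Later work on uniformly random orders includes variance-dependent bounds \citep{sachs}, conversions based on average sensitivity \citep{dong,sakaue}, and a simulation template for adapting stochastic algorithms \citep{bernasconi}. The rate $(G^2/\lambda)\log T$ cannot be improved even for i.i.d.\ losses \citep{hazankale}. To our knowledge, no trade-off between regret and the entropy of the order was known under cumulative convexity. \citet{rajput} study non-uniform permutations for a different purpose, namely speeding up multi-epoch SGD.

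The entropy of arrival orders was first studied by \citet{kesselheim}. They proved that $\Theta(\log\log n)$ bits are necessary and sufficient for the secretary problem, raised the question of characterizing good orders, and proposed extending the study to other online problems. See \citet{hajiaghayi} for multiple-choice versions and \citet[Section~5.2]{gupta} for a survey. Our questions are modeled on theirs.

Several of our ingredients are classical. The chain comes from oracle lower bounds \citep{nemirovski,nesterov}, and flattening its links near zero follows \citet{woodworth}. Giving each forbidden coalition its own secret, held by everyone outside it, is the secret sharing scheme of \citet{ito}. The upper bounds use accelerated stochastic approximation \citep{ghadimi}, growing batches \citep{friedlander}, and small sample spaces \citep{koller}. Our use of a few elements of a set to name a superset of it is in the spirit of the container method \citep{balogh,saxton}.

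\section{Setup: Online Optimization Under a General Order}

An \emph{order} is a distribution $\D$ over permutations $\pi=(\pi_1,\dots,\pi_T)$ of $[T]$, where $T\ge2$. Its entropy is the Shannon entropy in bits. We write $S_m\eqq\{\pi_1,\dots,\pi_m\}$, and $\avg_i$ for the average over $i\in[T]$.

An instance consists of a compact convex set $W\subseteq\R^d$ of diameter at most $D$ and losses $f_1,\dots,f_T$ that are differentiable near $W$. Let $F\eqq\avg_if_i$, and let $w^*$ minimize $F$ over $W$.

\begin{assumption}[Individual regularity]
For all $i$ and all $x,y\in W$, we have $\norm{\nabla f_i(x)}\le G$ and $\norm{\nabla f_i(x)-\nabla f_i(y)}\le\beta\norm{x-y}$.
\end{assumption}
\begin{assumption}[Cumulative convexity]
$F$ is $\lambda$-strongly convex on $W$, where $0\le\lambda\le\beta$. If $\lambda>0$ we set $\kappa\eqq\beta/\lambda$.
\end{assumption}

The instance is fixed before $\pi\sim\D$ is drawn. The learner knows $\D$, $W$ and the parameters, and has unlimited private randomness. In round $t$ she plays $w_t\in W$, and then observes $\pi_t$ and the function $f_{\pi_t}$. For $G=\beta=D=1$, the dimension-free minimax regret of $\D$ is
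\[
\Reg_\lambda(\D)\eqq\sup_{d,W}\ \inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \E\Big[\sum_{t=1}^Tf_{\pi_t}(w_t)-f_{\pi_t}(w^*)\Big].
\]
It lies in $[0,T]$ and is non-increasing in $\lambda$. By rescaling, a lower bound on $\Reg_{1/\kappa}$ holds for general parameters after multiplication by $\beta\min\{D,G/\beta\}^2$.

We will use the following observation twice. If $G=D=1$ and the learner plays one point $\hat w$ in all rounds after round $m$, then on every realization
\begin{equation}\label{eq:commit}
\sum_{t=1}^Tf_{\pi_t}(w_t)-f_{\pi_t}(w^*)\le m+T\big(F(\hat w)-F(w^*)\big).
\end{equation}
Indeed, replacing each of the first $m$ plays by $\hat w$ changes the sum by at most $m$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Norms are Euclidean, including on tensor products. Derivatives are measured in operator norm.

\section{Hiding the Minimizer From Every Likely Prefix}\label{sec:lower}

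All our lower bounds start from the following object.

\begin{definition}[cover]
An $(m,p,M,\omega)$-\emph{cover} of $\D$ is a family $\U$ of $M\ge1$ subsets of $[T]$, each of size at most $pT$, such that with probability at least $\omega$ the set $S_m$ is contained in a member of $\U$.
\end{definition}

Fix a cover with $0<p<1$, and put $a\eqq(1-p)/2$. Fix also $\mu\in(0,1]$ and an integer $N$ with $2^N\ge4M/a$, and set
\[
\gamma\eqq\tfrac14e^{-2N\sqrt\mu},\qquad \eta\eqq\gamma/N,\qquad R\eqq\sqrt{N+1}.
\]

\subsection{Secrets and projections}

A \emph{secret} is a tuple $\theta=(\theta_U)_{U\in\U}$ with $\theta_U\in\{0,1\}^U$. Loss $i$ will depend on the whole string $\theta_U$ if $i\notin U$, and only on its bit $\theta_{U,i}$ if $i\in U$.

Let $V_0$ be a Euclidean space with an orthonormal basis consisting of $e_0$ and vectors $e_{U,y}$ for $U\in\U$, $y\in\{0,1\}^U$. Let $V_{k+1}\eqq V_k\otimes V_k$. We work in $V\eqq V_0\oplus\dots\oplus V_N$, and in this section $w_k$ denotes the component of $w$ in $V_k$. The secret determines unit vectors with nonnegative coordinates,
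\[
v_0\eqq\sqrt{1-a}\,e_0+\sqrt{a/M}\sum_{U\in\U}e_{U,\theta_U},\qquad v_{k+1}\eqq v_k\otimes v_k .
\]
Let $P$ be the orthogonal projection of $V$ onto the span of $v_0,\dots,v_N$. For $i\in[T]$, let $P_{i,0}$ be the orthogonal projection of $V_0$ onto the span of
\[
u_i\eqq\sqrt{1-a}\,e_0+\sqrt{a/M}\sum_{U\not\ni i}e_{U,\theta_U}
\qquad\text{and}\qquad
\{e_{U,y}:\ U\ni i,\ y_i=\theta_{U,i}\}.
\]
Set $P_{i,k+1}\eqq P_{i,k}\otimes P_{i,k}$ and $P_i\eqq\bigoplus_kP_{i,k}$. We have $P_{i,k}v_k=v_k$ for every $k$, so $Q_i\eqq P_i-P$ is an orthogonal projection. Although $Q_i$ may have large rank, its average is small, and tensoring does not weaken the bound.

\begin{lemma}\label{lem:proj}
$\avg_iQ_i\preceq\min\{2p,\,1-a\}\,(I-P)$.
\end{lemma}
\begin{proof}
Since $p/(1-a)=2p/(1+p)\le\min\{2p,1-a\}$, it suffices to prove the bound with constant $p/(1-a)$, separately on each $V_k$.

Start with $V_0$, where $Q_i$ acts as $Q_{i,0}\eqq P_{i,0}-v_0v_0^{\mathsf T}$. Let $E_i$ project onto the coordinates $e_{U,y}$ with $U\ni i$. Then $\avg_iE_i\preceq pI$ and $v_0=u_i+E_iv_0$, with $\norm{E_iv_0}^2\le a$ and $\norm{u_i}^2\ge1-a$. If $x\perp v_0$, then $\ip{x}{u_i}=-\ip{E_ix}{E_iv_0}$, and hence
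\[
\norm{Q_{i,0}x}^2=\norm{P_{i,0}x}^2\le\frac{\ip{x}{u_i}^2}{\norm{u_i}^2}+\norm{E_ix}^2\le\frac{\norm{E_ix}^2}{1-a}.
\]
Averaging over $i$ proves the bound on $V_0$.

The space $V_k=V_0^{\otimes2^k}$ is an orthogonal sum of subspaces indexed by $J\subseteq[2^k]$, where the factors in $J$ are $v_0^\perp$ and the other factors are $\R v_0$. This decomposition does not depend on $i$, and every $Q_i$ preserves it. For $J=\emptyset$, the restriction of $Q_i$ is zero. Otherwise it is $Q_{i,0}^{\otimes|J|}\preceq Q_{i,0}\otimes I$, and the bound on $V_0$ applies.
\end{proof}

\subsection{A public chain}

Fix a $C^3$ function $\phi:\R\to\R$ that vanishes on $(-\infty,\eta]$ and satisfies $0\le\phi''\le1$, $\phi''=1$ on $[2\eta,\infty)$, and $|\phi'''|\le2/\eta$. It is convex and non-decreasing, and $\phi'(r)\ge r-2\eta$. Our scalar chain is the $\mu$-strongly convex function
\[
g(s_1,\dots,s_N)\eqq\sum_{k=1}^N\Big(\phi(s_{k-1}-s_k)+\frac\mu2s_k^2\Big),\qquad\text{where }s_0\eqq1 .
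\]

\begin{lemma}\label{lem:chain}
The minimizer $s^*$ of $g$ over $\R^N$ lies in $[0,1]^N$ and satisfies $s^*_N\ge\gamma$.
\end{lemma}

Next we lift a link of the chain to vectors, without referring to the secret. Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $x\in V_k$ and $X\in V_{k+1}$, let
\[
\psi(x,X)\eqq\chi\Big(\frac{\norm X^2+\eta^2}{\norm x^2}\Big)\,
\phi\Big(\norm x-\frac{\ip{X}{x\otimes x}}{\norm x^2}\Big),\qquad\psi(0,X)\eqq0 .
\]

\begin{lemma}\label{lem:link}
The following hold in every dimension.
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item $\psi(x,X)\ge\phi(\norm x-\norm X)$. Equality holds if $x=sv$ and $X=s'\,v\otimes v$ for a unit vector $v$ and $s,s'\ge0$.
\item $\psi$ is $C^3$, with $\norm{\nabla\psi(x,X)}\le C\norm x$, $\norm{\nabla^2\psi}\le C$ and $\norm{\nabla^3\psi}\le C/\eta$.
\end{enumerate}
\end{lemma}

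Both lemmas are direct calculations, given in \cref{sec:aux}. The public function is
\[
\Gamma(z)\eqq-\mu\norm{z_0}+\psi\Big(\frac{z_0}{\norm{z_0}},z_1\Big)+\sum_{k=2}^N\psi(z_{k-1},z_k),\qquad z\in V,\ z_0\neq0 .
\]
On the convex set $\{z:\norm z\le R,\ \ip{z_0}{v_0}\ge\frac12\}$, the first three derivatives of $\norm{z_0}$ and $z_0/\norm{z_0}$ are bounded by an absolute constant. Each block $z_k$ occurs in at most two links. Therefore \cref{lem:link}(ii) gives, on this set,
\begin{equation}\label{eq:gamma}
\norm{\nabla\Gamma}\le CR,\qquad\norm{\nabla^2\Gamma}\le C,\qquad\norm{\nabla^3\Gamma}\le C/\eta .
\end{equation}

\subsection{The hard losses}

Let $w^\theta\eqq(v_0,s_1^*v_1,\dots,s_N^*v_N)$, and let $W$ be the convex hull of the points $w^\theta$ over all secrets. In particular, $W$ carries no information about the true secret. For a parameter $L\ge0$, define
\begin{equation}\label{eq:loss}
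f_i(w)\eqq\Gamma(P_iw)+\frac\mu2\norm w^2+L\,\norm{w-P_iw}^2\,\big(9R^2+\norm w^2\big).
\end{equation}
The last term is needed only for covers by large sets, in \cref{sec:convex}.

The vectors $v_0$ of any two secrets have inner product at least $1-a\ge\frac12$. So every $w\in W$ has $\norm w\le R$ and $\ip{w_0}{v_0}\ge\frac12$, whatever the secret. The same is then true of $Pw$ and $P_iw$, and \eqref{eq:gamma} holds on the segment between them.

\begin{lemma}\label{lem:convex}
There are absolute constants $B_0,C_0\ge1$ and $c_0\in(0,\frac12]$ such that, with $B\eqq B_0(1+LR^2)$, every $f_i$ is $B$-smooth and $BR$-Lipschitz on $W$. Moreover, $F$ is $(\mu/2)$-strongly convex on $W$ in each of the following cases:
\[
\text{\upshape(a)}\quad L=0\ \text{ and }\ p\le c_0(\mu\eta/R)^2;
\qquad\qquad
\text{\upshape(b)}\quad L=C_0/(a\mu\eta^2).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:gamma}, since the last term of \eqref{eq:loss} has gradient $O(LR^3)$ and Hessian $O(LR^2)$.

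For the second, fix $w\in W$ and a unit vector $h\in V$. As all coordinates of $w$ and $v_k$ are nonnegative, $Pw$ lies in the set of points $(s_0v_0,\dots,s_Nv_N)$ with $s_0>0$ and $s_1,\dots,s_N\ge0$. By \cref{lem:link}(i), on this set $\Gamma$ equals
\[
-\mu s_0+\phi(1-s_1)+\sum_{k=2}^N\phi(s_{k-1}-s_k),
\]
which is convex. Hence $\nabla^2\Gamma(Pw)[Ph,Ph]\ge0$; on the boundary of the set this follows by continuity. Writing $P_i=P+Q_i$ and using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:hess}
\avg_i\nabla^2\Gamma(P_iw)[P_ih,P_ih]\ge-\frac C\eta\avg_i\big(\norm{Q_iw}+\norm{Q_ih}\big).
\end{equation}

In case (a), \cref{lem:proj} and Jensen's inequality bound the last average by $\sqrt{2p}\,(R+1)$. So \eqref{eq:hess} is at least $-\mu/2$ if $c_0$ is small enough. The quadratic term of \eqref{eq:loss} adds $\mu$.

In case (b), let $A\eqq I-\avg_iP_i$, and put $x\eqq\ip{w}{Aw}^{1/2}$ and $y\eqq\ip{h}{Ah}^{1/2}$. By \cref{lem:proj}, $A\succeq a(I-P)\succeq aQ_i$. So \eqref{eq:hess} is at least $-C(x+y)/(\eta\sqrt a)$. The last term of \eqref{eq:loss} averages to $L\ip{w}{Aw}(9R^2+\norm w^2)$. Its second derivative in direction $h$, divided by $L$, is
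\[
2y^2(9R^2+\norm w^2)+8\ip{w}{Ah}\ip wh+2x^2\ge18R^2y^2-8Rxy+2x^2\ge x^2+y^2 .
\]
Consequently,
\[
\nabla^2F(w)[h,h]\ge\mu+L(x^2+y^2)-\frac{C(x+y)}{\eta\sqrt a}\ge\mu-\frac{C^2}{2La\eta^2}\ge\frac\mu2
\]
if $C_0$ is large enough.
\end{proof}

The next lemma shows that $w^\theta$ minimizes every individual loss. Regret incurred early can therefore never be recovered.

\begin{lemma}\label{lem:common}
For all $i\in[T]$ and $w\in W$,
\[
f_i(w)-f_i(w^\theta)\ge\frac\mu2\Big(\big(\norm{P_{i,N}w_N}-s_N^*\big)^2+\norm{w_N-P_{i,N}w_N}^2\Big).
\]
\end{lemma}
\begin{proof}
Let $z=P_iw$, so that $\norm w^2=\norm z^2+\norm{w-z}^2$. By \cref{lem:link}(i),
\[
f_i(w)\ge\frac\mu2\big(\norm{z_0}-1\big)^2-\frac\mu2+g\big(\norm{z_1},\dots,\norm{z_N}\big)+\frac\mu2\norm{w-z}^2 .
\]
Since $P_iw^\theta=w^\theta$, the equality case gives $f_i(w^\theta)=-\mu/2+g(s^*)$. The claim follows from $g(s)-g(s^*)\ge\frac\mu2(s_N-s_N^*)^2$.
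\end{proof}

We can now show that, as long as the arrivals stay inside one member of the cover, the learner has to guess a new bit in every round.

\begin{lemma}\label{lem:cover}
In either case of \cref{lem:convex},
\[
\Reg_{\mu/(2B)}(\D)\ge\frac{\omega m\mu\gamma^2}{48BR^2}.
\]
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly and independently of $\pi$. By \cref{lem:common}, $w^\theta$ minimizes $F$ and each round contributes nonnegative regret. Condition on a permutation $\pi$ with $S_m\subseteq U$ for some $U\in\U$. Fix $t\le m$ and let $i=\pi_t$. All earlier indices belong to $U\setminus\{i\}$, so their losses do not depend on the bit $\theta_{U,i}$. Condition also on every other bit of $\theta$ and on the learner's randomness. Her play in round $t$ is now fixed; let $x$ be its component in $V_N$.

Let $P'$ and $P''$ be the two equally likely values of $P_{i,N}$. The corresponding values of $P_{i,0}$ select disjoint sets of coordinates within the block $\{e_{U,y}\}_y$, and they agree on its orthogonal complement. Let $Z_0$ project $V_0$ onto that complement, and let $Z\eqq Z_0^{\otimes2^N}$. Then $P'P''$ is an orthogonal projection with $P'P''\preceq Z$. For every secret,
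\[
\norm{Zv_N}=(1-a/M)^{2^N/2}\le e^{-2}.
\]
Since $W$ is the convex hull of the points $w^\theta$, it follows that $\norm{P'P''x}\le\norm{Zx}\le e^{-2}s_N^*$. Combining this with $\norm{P'x}\le\norm{P'P''x}+\norm{x-P''x}$ gives
\[
\big(s_N^*-\norm{P'x}\big)+\norm{x-P''x}\ge(1-e^{-2})s_N^* .
\]
The squares of the two terms on the left thus sum to at least $(s_N^*)^2/3$. By \cref{lem:common,lem:chain}, the expected regret in round $t$ is at least $\mu\gamma^2/12$. The total expected regret is at least $\omega m\mu\gamma^2/12$, so for each learner some secret attains this bound.

Finally, pass to the losses $w\mapsto f_i(2Rw)/(4BR^2)$ on the domain $W/(2R)$. They satisfy the assumptions with $G=\beta=D=1$ and $\lambda=\mu/(2B)$, and regret is divided by $4BR^2$.
\end{proof}

\subsection{The entropy lower bound}

Orders of low entropy have small covers.

\begin{lemma}\label{lem:entropy}
If $\D$ has entropy at most $H$, then for every $p\in(0,1)$ it has a $(\lfloor pT\rfloor,p,M,\frac12)$-cover with $M\le4^H$.
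\end{lemma}
\begin{proof}
Let $m=\lfloor pT\rfloor$, and let $\U$ consist of the values of $S_m$ that have probability at least $4^{-H}$. The entropy of $S_m$ is at most $H$, so Markov's inequality gives $\Pr(S_m\in\U)\ge\frac12$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0\geq2$ such that for every $\kappa\ge\kappa_0$ and every order $\D$ of entropy at most $H$,
\[
\Reg_{1/\kappa}(\D)\ge c\,\kappa^{-5}e^{-CH/\sqrt\kappa}\,T-1 .
\]
\end{theorem}
\begin{proof}
Take $\kappa_0=2B_0$, $\mu=2B_0/\kappa$, $N=\lceil2H\rceil+4$ and $p=c_0(\mu\eta/R)^2$. Then $p\le\frac12$ and $a\ge\frac14$, so the cover of \cref{lem:entropy} satisfies $2^N\ge4M/a$. Case (a) of \cref{lem:cover} yields
\[
\Reg_{1/\kappa}(\D)\ge\frac{(pT-1)\mu\gamma^2}{96B_0R^2}\ge c\,\frac{\mu^3}{N^4}\,e^{-8N\sqrt\mu}\,T-1\ge c\,\mu^5e^{-12N\sqrt\mu}\,T-1,
\]
where the last step uses $N\sqrt\mu\le e^{N\sqrt\mu}$. Substitute $N\le2H+5$ and $\mu=2B_0/\kappa\le1$.
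\end{proof}

\section{Accelerated SGD for Low-Entropy Orders}

We now construct orders that make efficient use of their randomness. They consist of successive batches, each drawn from the items that have not yet arrived. Within a batch, and after the last batch, indices arrive in increasing order.

\begin{lemma}\label{lem:batch}
For $1\le b\le n$, there is a distribution on the $b$-subsets of an $n$-set, of entropy at most $2\log_2(n+1)$, under which every element and every pair has the same inclusion probability as under the uniform distribution. If the elements are vectors of norm at most $G$, the mean of the subset is an unbiased estimate of their overall mean, with variance at most $G^2/b$.
\end{lemma}

We call such a subset a \emph{pairwise batch}. Both algorithms use the following accelerated step with $\rho\eqq1/\sqrt{2\kappa}$. From a state $(x,z)\in W^2$, and given an estimate $\hat g$ of $\nabla F(y)$, it computes
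\begin{equation}\label{eq:agd}
y=\frac{x+\rho z}{1+\rho},\quad
\hat z=(1-\rho)z+\rho y,\quad
z^+=\Proj_W\Big(\hat z-\frac\rho\lambda\hat g\Big),\quad
x^+=(1-\rho)x+\rho z^+ .
\end{equation}
We measure progress by $\Phi\eqq F(x)-F(w^*)+\frac\lambda2\norm{z-w^*}^2$.

\begin{lemma}\label{lem:agd}
With $\zeta\eqq\hat g-\nabla F(y)$, the step \eqref{eq:agd} satisfies
\[
\Phi^+\le(1-\rho)\Phi-\rho\ip{\zeta}{\hat z-w^*}+\frac{\rho^2}\lambda\norm\zeta^2 .
\]
The points $x,y,z,\hat z$ are within distance $\sqrt{2\Phi/\lambda}$ of $w^*$. If $x=z$, then $\Phi\le2(F(x)-F(w^*))\le G^2/\lambda$.
\end{lemma}

Both lemmas are standard \citep{koller,ghadimi}; proofs are included in \cref{sec:aux}.

\subsection{Fresh batches}

Let $q\eqq1+\rho/8$, $b_k\eqq\lceil q^k\rceil$ and $t_k\eqq\sum_{0\le j<k}b_j$. Let $K$ be the largest integer with $t_K\le T/(32\kappa)$. Our first order begins with pairwise batches of sizes $b_0,\dots,b_{K-1}$. The learner takes one step per batch.

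\begin{algorithm}[ht]
\caption{Accelerated SGD with pairwise batches}\label{alg:fresh}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x_0=z_0\in W$
\FOR{$k=0$ to $K-1$}
\STATE Set $y_k=(x_k+\rho z_k)/(1+\rho)$
\STATE Play $x_k$ for $b_k$ rounds, and let $\hat g$ be the average gradient at $y_k$ of the losses observed
\STATE Obtain $(x_{k+1},z_{k+1})$ from \eqref{eq:agd}
\ENDFOR
\STATE Play $x_K$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fresh}
This order has entropy $O(\sqrt\kappa\log^2T)$, and under it \cref{alg:fresh} satisfies
\[
\E\Big[\sum_{t=1}^Tf_{\pi_t}(w_t)-f_{\pi_t}(w^*)\Big]\le\frac{CG^2}\lambda\big(\log T+\kappa^{3/2}\big).
\]
\end{theorem}
\begin{proof}
We have $K\le C\rho^{-1}\log T$, so the entropy bound follows from \cref{lem:batch} and the chain rule.

Fix $k\le K$, and write $t=t_k$ and $S=S_t$. The functions $f_i-F$ are $2\beta$-smooth and sum to zero. Let $\Xi\eqq\sum_{i\in S}\nabla(f_i-F)(w^*)$. Each element and each pair survives a batch with the same probability as under uniform sampling. Hence $S$ has the inclusion probabilities, for elements and pairs, of a uniform $t$-subset, and $\E\norm\Xi^2\le tG^2$.

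We first bound the potential. Let $k<K$. Given the past, the error $\zeta$ in step $k$ has variance at most $G^2/b_k$ and mean $\bar\zeta=-\frac1{T-t}\sum_{i\in S}\nabla(f_i-F)(y_k)$. By smoothness, $\norm{\bar\zeta}\le\frac2T(\norm\Xi+2\beta t\norm{y_k-w^*})$. Since $t\le T/(32\kappa)$,
\[
\frac{\E\norm{\bar\zeta}^2}\lambda\le\frac{8tG^2}{\lambda T^2}+\frac{64\kappa^2t^2}{T^2}\E\Phi_k\le\frac{G^2}{4\lambda T}+\frac{\E\Phi_k}{16}.
\]
Also $|\ip{\bar\zeta}{\hat z-w^*}|\le\Phi_k/4+2\norm{\bar\zeta}^2/\lambda$. So \cref{lem:agd} gives
\[
\E\Phi_{k+1}\le\Big(1-\frac{3\rho}4\Big)\E\Phi_k+\frac{3\rho\,\E\norm{\bar\zeta}^2}\lambda+\frac{\rho^2G^2}{\lambda b_k}
\le\Big(1-\frac\rho2\Big)\E\Phi_k+\frac{G^2}\lambda\Big(\frac{\rho^2}{q^k}+\frac\rho T\Big).
\]
Using $1/q\ge1-\rho/8$, induction shows that for all $k\le K$,
\begin{equation}\label{eq:potential}
\E\Phi_k\le\frac{G^2}\lambda\Big(\big(1-\tfrac\rho2\big)^k+\frac{3\rho}{q^k}+\frac2T\Big).
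\end{equation}

We next bound the excess loss of $x_k$ on the unseen functions. Expanding $\sum_{i\in S}(f_i-F)$ around $w^*$,
\begin{align*}
\sum_{i\notin S}\big(f_i(x_k)-f_i(w^*)\big)
&\le(T-t)\Phi_k+\norm\Xi\,\norm{x_k-w^*}+\beta t\norm{x_k-w^*}^2\\
&\le2T\Phi_k+\frac{\norm\Xi^2}{\lambda T}.
\end{align*}
The expectation of this bound is at most $2T\,\E\Phi_k+G^2/\lambda$. Each unseen index enters batch $k$ with probability at most $2b_k/T$. Since $b_k\le2q^k$ and $q(1-\rho/2)\le1-3\rho/8$, the expected regret during all batches is, by \eqref{eq:potential}, at most
\[
\sum_{k<K}b_k\Big(4\,\E\Phi_k+\frac{2G^2}{\lambda T}\Big)\le\frac{CG^2}\lambda\Big(\frac1\rho+\rho K\Big)\le\frac{CG^2}\lambda\big(\sqrt\kappa+\log T\big).
\]
The remaining rounds contribute at most $2T\,\E\Phi_K+G^2/\lambda$. By maximality of $K$, we have $T/(32\kappa)<t_{K+1}\le16q^{K+1}/\rho$, so $q^{-K}\le C\kappa^{3/2}/T$. As $1-\rho/2\le1/q$, \eqref{eq:potential} bounds this contribution by $C\kappa^{3/2}G^2/\lambda$.
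\end{proof}

If $\kappa\ge\kappa_0$ and $T\ge\kappa^C$, \cref{thm:lower} shows that even regret $\sqrt T$ requires $\Omega(\sqrt\kappa\log T)$ bits. The entropy in \cref{thm:fresh} is then optimal up to a factor of $\log T$.

\subsection{Reused batches}

To match \cref{thm:lower} we must spend only a constant number of bits per step. We sample blocks of indices rather than single indices, and we use each batch many times.

\begin{theorem}\label{thm:reuse}
For every $\kappa\ge1$ and $H\ge0$, there is an order $\D$ of entropy at most $H$ with
\[
\Reg_{1/\kappa}(\D)\le C\kappa^{3/2}\big(e^{-cH/\sqrt\kappa}+T^{-1/14}\big)\,T .
\]
\end{theorem}
\begin{proof}
Let
\[
r\eqq\Big\lfloor\min\Big\{\frac H{132\sqrt\kappa},\frac{\ln T}{14}\Big\}-\ln\kappa\Big\rfloor .
\]
It suffices to achieve regret $C\sqrt\kappa\,e^{-r}T$. This is trivial if $r<1$, so assume $r\ge1$. Set
\[
\ell\eqq\lceil1/\rho\rceil\le3\sqrt\kappa,\qquad b\eqq21^{2r},\qquad n\eqq2\ell b^2\le e^{14(r+\ln\kappa)}\le T .
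\]
Partition $[T]$ into $n$ blocks of size at most $2T/n$. The order begins with $\ell$ pairwise batches of $b$ blocks each. Its entropy is at most $2\ell\log_2(n+1)\le132\sqrt\kappa\,(r+\ln\kappa)\le H$, and the batches occupy at most $T/b$ rounds.

Define the loss of a block as $n/T$ times the sum of its losses. Block losses are $2$-Lipschitz and $2$-smooth, and their average is $F$. The learner starts from any state with $x=z$. After each batch she performs $r$ steps of \eqref{eq:agd} with $\hat g=\nabla\hat F(y)$, where $\hat F$ is the average block loss in that batch. After the last batch she commits to the final $x$.

Condition on the past at the start of a batch. At most $\ell b$ blocks have been removed. By \cref{lem:batch}, every fixed $y\in W$ satisfies
\[
\E\norm{\nabla\hat F(y)-\nabla F(y)}\le\frac2{\sqrt b}+\frac{3\ell b}{n-\ell b}\le\frac5{\sqrt b}.
\]
Let $(\bar x,\bar y,\bar z)$ follow the trajectory that starts from the current state and uses exact gradients of $F$. It does not depend on the batch, so $\nu\eqq\norm{\nabla\hat F(\bar y)-\nabla F(\bar y)}$ has $\E\nu\le5/\sqrt b$ at every step. Let $\delta\eqq\norm{x-\bar x}+\rho\norm{z-\bar z}$, which is initially zero. Then $\norm{y-\bar y}\le\delta$ and $\norm{\hat g-\nabla F(\bar y)}\le2\delta+\nu$. Projection is non-expansive and $\rho^2\le\rho^2/\lambda=\frac12$, so
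\[
\rho\norm{z^+-\bar z^+}\le\delta+\rho^2\delta+\tfrac12(2\delta+\nu)\le3\delta+\frac\nu2,
\qquad
\delta^+\le\delta+2\rho\norm{z^+-\bar z^+}\le7\delta+\nu .
\]
Thus $\E\delta\le7^r/\sqrt b$ throughout the $r$ steps. The gradient error satisfies $\norm\zeta\le3\delta+\nu$, whence $\E\norm\zeta\le4\cdot7^r/\sqrt b\le4e^{-r}$.

We always have $\norm\zeta\le3$ and $\norm{\hat z-w^*}\le1$, so \cref{lem:agd} gives $\Phi^+\le(1-\rho)\Phi+3\norm\zeta$. Initially $\Phi\le2$. After $\ell r\ge r/\rho$ steps, $\E\Phi\le(2+12/\rho)e^{-r}$. The regret bound now follows from \eqref{eq:commit}.
\end{proof}

\begin{corollary}\label{cor:tight}
For $\kappa\ge\kappa_0$ and $T^{-1/28}\le\varepsilon\le\kappa^{-C}$, the least entropy of an order with $\Reg_{1/\kappa}(\D)\le\varepsilon T$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$.
\end{corollary}
\begin{proof}
If $C$ is large enough, the constant factors and powers of $\kappa$ in \cref{thm:lower,thm:reuse} are absorbed by $\varepsilon^{-1/2}$. Since $\varepsilon T\ge1$, the former theorem then requires $e^{O(H/\sqrt\kappa)}\ge\varepsilon^{-1/2}$. Since $T^{-1/14}\le\varepsilon^2$, the latter gives regret at most $\varepsilon T$ once $e^{-cH/\sqrt\kappa}\le\varepsilon^2$.
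\end{proof}

\section{The Convex Case}\label{sec:convex}

Without a prescribed condition number, we can afford the last term of \eqref{eq:loss}. This lets us use covers whose members contain almost all of $[T]$.

\begin{lemma}\label{lem:convexcover}
If $\D$ has an $(m,p,M,\omega)$-cover with $0<p<1$, and $a=(1-p)/2$, then
\[
\Reg_0(\D)\ge\frac{c\,\omega\,a\,m}{\log^8(4M/a)}.
\]
\end{lemma}
\begin{proof}
Apply case (b) of \cref{lem:cover} with $N=\lceil\log_2(4M/a)\rceil$ and $\mu=N^{-2}$. Then $\gamma=e^{-2}/4$, $L=O(N^4/a)$ and $B=O(N^5/a)$, so $\mu\gamma^2/(BR^2)\ge ca/N^8$.
\end{proof}

\subsection{Polynomially many bits are needed}

\begin{corollary}\label{cor:convex}
Every order of entropy at most $H$ has $\Reg_0(\D)\ge cT/(H+1)^8$. For $T^{-1/35}\le\varepsilon\le\frac12$, some order of entropy $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ has $\Reg_0(\D)\le C\varepsilon T$.
\end{corollary}
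\begin{proof}
For the lower bound, combine \cref{lem:entropy,lem:convexcover} with $p=\frac12$. For the upper bound, fix $x_0\in W$ and apply \cref{thm:reuse} with $\kappa=2/\varepsilon$ to the losses $\frac12f_i(w)+\frac\varepsilon4\norm{w-x_0}^2$. Their regret is $O(\varepsilon T)$ at the stated entropy, because $T^{-1/14}\le\varepsilon^{5/2}$. The regret on the original losses is at most twice this, plus $\varepsilon T/2$.
\end{proof}

\subsection{Which orders permit learning}

\begin{definition}[sampler]
Let $1\le m\le T$ and $n\ge1$. An $(m,n,\delta)$-\emph{sampler} for $\D$ is a randomized map from $S_m$ to indices $J_1,\dots,J_n\in S_m$ such that for every $k\le n$,
\[
\E\,\mathrm{TV}\big(\mathrm{Law}(J_k\mid J_1,\dots,J_{k-1}),\ \mathrm{Unif}[T]\big)\le\delta .
\]
The laws include the randomness of $\pi\sim\D$. The \emph{simulation error} $\Delta(\D)$ is the infimum of $m/T+1/\sqrt n+\delta$ over all samplers.
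\end{definition}

We have $1/T\le\Delta(\D)\le1$, where the upper bound comes from $m=T$. The reservoir procedure of \citet{sherman} is an $(m,m,0)$-sampler for the uniform order. In general, the only obstacle to the existence of a sampler is a small cover.

\begin{lemma}\label{lem:dichotomy}
For all $1\le m\le T$, $n\ge1$ and $\delta\in(0,1)$, every order has either an $(m,n,\delta)$-sampler or an $(m,1-\frac\delta2,M,\frac\delta2)$-cover with $M\le T^n$.
\end{lemma}
\begin{proof}
Write $S=S_m$. We construct $J_1,\dots,J_n$ in turn. For a value $j$ of $J_{<k}$ that has positive probability, let
\[
\delta(j)\eqq\max_{Y\subseteq[T]}\Big(\frac{|Y|}T-\Pr(S\cap Y\ne\emptyset\mid J_{<k}=j)\Big),
\]
and let $Y(j)$ be a maximizer. The conditional law of $S$ can be coupled with a uniform index $I$ so that $\Pr(I\notin S)\le\delta(j)$. This is the finite case of a theorem of \citet{strassen}. To see it, connect a source to each index with capacity $1/T$, each index to every set containing it with infinite capacity, and each set to a sink with capacity equal to its conditional probability. The minimum cut is $1-\delta(j)$, and a maximum flow extends to the desired coupling.

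Draw $I$ from this coupling given $S$ and $j$. Set $J_k=I$ if $I\in S$, and $J_k=\min S$ otherwise. Given $J_{<k}=j$, the law of $J_k$ is within total variation $\delta(j)$ of uniform. If $\E\,\delta(J_{<k})\le\delta$ for all $k$, we have a sampler.

Otherwise, fix $k$ with $\E\,\delta(J_{<k})>\delta$, and let $Y=Y(J_{<k})$. Pointwise,
\[
\frac{|Y|}T-\mathbf 1\{S\cap Y\ne\emptyset\}\le\frac\delta2+\mathbf 1\Big\{S\cap Y=\emptyset\text{ and }|Y|\ge\frac{\delta T}2\Big\}.
\]
The event on the right therefore has probability at least $\delta/2$. The complements of those sets $Y(j)$ with $|Y(j)|\ge\delta T/2$ form the required cover, as $j$ takes at most $T^n$ values.
\end{proof}

\begin{theorem}\label{thm:char}
For every order $\D$,
\[
\frac{c\,\Delta(\D)^{19}}{\log^8T}\,T-1\ \le\ \Reg_0(\D)\ \le\ 2\,\Delta(\D)\,T .
\]
In particular, a sequence of orders $\D_T$ has $\Reg_0(\D_T)\le T^{1-\Omega(1)}$ if and only if $\Delta(\D_T)\le T^{-\Omega(1)}$.
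\end{theorem}
\begin{proof}
For the upper bound, take any $(m,n,\delta)$-sampler. After round $m$, the learner runs
\[
x_{k+1}=\Proj_W\big(x_k-n^{-1/2}\nabla f_{J_k}(x_k)\big)
\]
from a fixed $x_1\in W$, and commits to the average $\hat w$ of $x_1,\dots,x_n$. Telescoping $\norm{x_k-w^*}^2$ gives $\sum_k\ip{\nabla f_{J_k}(x_k)}{x_k-w^*}\le\sqrt n$. The point $x_k$ is determined by $J_{<k}$, and $|\ip{\nabla f_i(x_k)}{x_k-w^*}|\le1$ for all $i$. So replacing $f_{J_k}$ by $F$ changes the expectation of each term by at most $2\delta$. By convexity, $\E F(\hat w)-F(w^*)\le1/\sqrt n+2\delta$, and \eqref{eq:commit} proves the bound.

For the lower bound, write $\Delta=\Delta(\D)$. The claim is trivial if $\Delta T<4$. Otherwise let $m=\lfloor\Delta T/4\rfloor\ge\Delta T/8$, $n=\lceil16/\Delta^2\rceil$ and $\delta=\Delta/4$. Then $m/T+1/\sqrt n+\delta<\Delta$, so no $(m,n,\delta)$-sampler exists. \Cref{lem:dichotomy} provides a cover with $\omega=\Delta/8$, $a=\Delta/16$ and $\log(4M/a)\le C\Delta^{-2}\log T$. By \cref{lem:convexcover}, $\Reg_0(\D)\ge c\Delta^{19}T/\log^8T$.
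\end{proof}

The upper bound in \cref{thm:char} does not use smoothness, while the lower bound uses smooth losses with a common minimizer. The class of orders that permit regret $T^{1-\Omega(1)}$ is therefore the same with or without these two assumptions.

\appendix

\section{Auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of \cref{lem:chain}]
Clipping the coordinates to $[0,1]$ increases neither $s_k^2$ nor the positive part of $s_{k-1}-s_k$. So the unique minimizer $s=s^*$ lies in $[0,1]^N$. Let $\sigma_k\eqq\sum_{j=k}^Ns_j$ for $0\le k\le N$. Summing the equations $\partial g/\partial s_j=0$ over $j\ge k\ge1$ gives $\phi'(s_{k-1}-s_k)=\mu\sigma_k$. Hence $s_{k-1}\le s_k+\mu\sigma_k+2\eta$. With $r_k\eqq s_k+\sqrt\mu\,\sigma_k$, we get
\begin{align*}
r_{k-1}=(1+\sqrt\mu)s_{k-1}+\sqrt\mu\,\sigma_k
&\le(1+\sqrt\mu)(s_k+2\eta)+(1+\sqrt\mu+\mu)\sqrt\mu\,\sigma_k\\
&\le e^{2\sqrt\mu}(r_k+2\eta).
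\end{align*}
Since $r_0\ge1$ and $r_N\le2s_N$, iterating yields $4\gamma=e^{-2N\sqrt\mu}\le2s_N+2N\eta=2s_N+2\gamma$.
\end{proof}

\begin{proof}[Proof of \cref{lem:link}]
(i) If $\norm x-\norm X\le\eta$, the right side is zero, while $\psi\ge0$. Otherwise $\norm x^2\ge\norm X^2+\eta^2$, so the cutoff equals one. The inequality then follows from $\ip X{x\otimes x}\le\norm X\norm x^2$ and monotonicity of $\phi$. In the equality case with $s>0$, the argument of $\phi$ is $s-s'$, and either $\phi(s-s')=0$ or the cutoff equals one. With $s=0$, both sides vanish.

(ii) The function $\psi$ vanishes on the open set $\{\norm X^2+\eta^2>4\norm x^2\}$, which contains all points with $x=0$. So $\psi$ is $C^3$, and it suffices to bound its derivatives where $\norm X\le2\norm x$ and $\eta\le2\norm x$. Let $u$ and $r$ be the arguments of $\chi$ and $\phi$. They are smooth functions of $\eta$ and of the three forms $\norm x^2$, $\norm X^2$ and $\ip X{x\otimes x}$, whose multilinear norms equal one in every dimension. When $\norm x=1$, their derivatives of order at most three are thus bounded by an absolute constant. As functions of $(x,X,\eta)$, they are homogeneous of degrees zero and one. Therefore
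\[
\norm{\nabla^ju}\le C\norm x^{-j},\qquad\norm{\nabla^jr}\le C\norm x^{1-j}\qquad(0\le j\le3).
\]
The chain rule gives $\norm{\nabla^j(\chi\circ u)}\le C\norm x^{-j}$. Since $\phi(r)\le r^2$, $0\le\phi'(r)\le|r|$ and $0\le\phi''\le1$, it also gives $\norm{\nabla^j(\phi\circ r)}\le C\norm x^{2-j}$ for $j\le2$, and $\norm{\nabla^3(\phi\circ r)}\le C/\eta+C/\norm x$. The product rule and $1/\norm x\le2/\eta$ finish the proof.
\end{proof}

\begin{proof}[Proof of \cref{lem:batch}]
Map each $b$-subset to the vector of its inclusion indicators for elements and pairs. By Carath\'eodory's theorem, the uniform average of these vectors is a convex combination of at most $n+\binom n2+1\le(n+1)^2$ of them. Use this combination as the distribution. The expectation and variance of the subset mean depend only on the inclusion probabilities of elements and pairs. They therefore agree with those of uniform sampling without replacement, whose variance is at most $G^2/b$.
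\end{proof}

\begin{proof}[Proof of \cref{lem:agd}]
Let $F_y(u)\eqq F(y)+\ip{\nabla F(y)}{u-y}$. From \eqref{eq:agd} we have $x^+-y=\rho(z^+-\hat z)$. By smoothness and $\beta\rho^2=\lambda/2$,
\[
F(x^+)\le(1-\rho)F_y(x)+\rho F_y(w^*)+\rho\ip{\hat g-\zeta}{z^+-w^*}+\frac\lambda4\norm{z^+-\hat z}^2 .
\]
Optimality of the projection gives
\[
\rho\ip{\hat g}{z^+-w^*}\le\frac\lambda2\Big(\norm{\hat z-w^*}^2-\norm{z^+-w^*}^2-\norm{z^+-\hat z}^2\Big).
\]
By strong convexity, $F_y(x)\le F(x)$ and $F_y(w^*)\le F(w^*)-\frac\lambda2\norm{y-w^*}^2$. Also $\norm{\hat z-w^*}^2\le(1-\rho)\norm{z-w^*}^2+\rho\norm{y-w^*}^2$. Combining these inequalities,
\[
\Phi^+\le(1-\rho)\Phi-\rho\ip\zeta{\hat z-w^*}-\rho\ip\zeta{z^+-\hat z}-\frac\lambda4\norm{z^+-\hat z}^2 .
\]
The last two terms sum to at most $\rho^2\norm\zeta^2/\lambda$.

For the remaining claims, strong convexity gives $\frac\lambda2\norm{x-w^*}^2\le F(x)-F(w^*)\le G^2/(2\lambda)$, and $y$ and $\hat z$ are convex combinations of $x$ and $z$.
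\end{proof}

\end{document}
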